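# Influence Computation in Directed Acyclic Graphs under the Competitive Linear Threshold Model

Claude

*Autonomous unpublished manuscript*

## Abstract

In the linear threshold model, activation probabilities in a directed acyclic graph (DAG) can be computed in linear time. The CLDAG algorithm of He, Song, Chen and Jiang for influence blocking relies on a dynamic program stated to do the same under the competitive linear threshold (CLT) model. We show that this program is not exact, and we determine how much any repair must cost.

Consider dynamic programs whose tables are indexed by $d$-tuples of nodes and which ignore node names. On DAGs of depth $\ell$, order $d=\Theta(\alpha^\ell)$ is necessary and sufficient for exact computation, where $\alpha\approx1.755$. Order $\Theta(\beta^\ell)$, where $\beta\approx1.466$, is necessary and sufficient for a multiplicative guarantee that depends only on the number of nodes. These bounds are unconditional.

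The same constants govern arbitrary algorithms. On inputs of length $L$, time $L^{O(\alpha^\ell)}$ suffices for the exact value, and randomized time $L^{O(\beta^\ell)}$ for a constant-factor estimate. Neither base can be lowered under the randomized Satisfiability Hypothesis. Exact computation is #P-hard even on the local DAGs that CLDAG builds, for every fixed cutoff below one.

## 1 Introduction

When a rumor and a correction spread through one social network, each obstructs the other. Choosing where to start the correction requires many evaluations of the probability that a given user ends up believing the rumor. Monte Carlo simulation estimates this probability, but it is slow when high accuracy is needed.

For one cascade under the linear threshold (LT) model [13], Chen, Yuan and Zhang [7] avoid simulation by restricting each node's influence to a local DAG, where a linear recurrence gives the exact answer. He, Song, Chen and Jiang [9] carry this approach over to influence blocking under the CLT model. Their CLDAG algorithm calls a dynamic program, Inf-CLDAG, which is stated to return the exact negative activation probability within the local DAGs in linear time.

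Inf-CLDAG treats the positive and negative influence arriving at a node as independent. We give a tree on which this causes an error of 0.98. A natural repair is to track pairs of nodes, or triples, or $d$-tuples; we call the result a dynamic program of *order* $d$. This paper asks how far such repairs, or any other algorithms, can go.

Let $\rho$ be the real root of $x^3=x+1$, let $\alpha=\rho^2\approx1.755$, and let $\beta\approx1.466$ be the real root of $x^3=x^2+1$. For DAGs with $n$ nodes, depth $\ell$ and input length $L$, we prove the following.

**(a) Exact computation.** The required order is $\Theta(\alpha^\ell)$. Time $L^{O(\alpha^\ell)}$ suffices, and under the Satisfiability Hypothesis (SH) no smaller base works. Both lower bounds hold with one seed of each sign and with positive and negative weights equal to the reciprocal of the in-degree.

**(b) Multiplicative approximation.** The order required for any factor depending only on $n$ is $\Theta(\beta^\ell)$. Randomized time $L^{O(\beta^\ell)}/\epsilon^2$ gives a factor $1+\epsilon$. Under randomized SH, no smaller base gives even a factor $2^n$. These lower bounds use very small weights, and different weights for the two signs. With equal weights, the time exponent falls to $O(\ell^2)$.

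**(c) Additive approximation.** When the two signs may have different weights, any fixed error below $1/2$ requires order $n^{\Omega(1)}$. A constant number of Monte Carlo runs achieves such an error.

Section 2 reviews earlier work and Section 3 gives the model. Section 4 defines the problem and proves the upper bounds, and Section 5 proves the lower bounds. Section 6 concludes. Two proofs are deferred to the appendix.

## 2 Related Work

Kempe et al. [13] give the live-edge description of the LT model, which we adapt. The CLT model is the separated threshold model of Borodin et al. [2], with ties resolved for the negative cascade. The work closest to ours is [9], whose influence computation problem we study. We rely on none of its theorems.

For a single LT cascade, exact computation is #P-hard in general graphs and takes linear time in DAGs [7]. Chen, Lu and Zhang [6] extend the DAG recurrence to delays and deadlines. Chen et al. [5] use dynamic programming on trees for negative opinions in a cascade model. Under independent cascade, Nguyen and Zheng [14] prove #P-hardness on DAGs, and Zhong et al. [17] transfer it to a multiplex threshold model. These hardness results concern other models and do not quantify the dependence on depth. We know of no earlier lower bound for computing CLT activation probabilities in DAGs.

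We borrow several tools:

- polynomial interpolation in counting reductions, from Valiant [16];
- the union estimator of Karp and Luby [11];
- the parity construction of Cai, Fürer and Immerman [4], analyzed with bijections as in Hella [10];
- Berkowitz's simulation of negation on inputs of fixed Hamming weight [1];
- the observation of Eickmeyer and Grohe [8] that random choices can distinguish the graphs of [4].

The new ingredients are the two CLT constructions and the matching recursions that produce $\alpha$ and $\beta$.

Our time bounds use the hypothesis of Stearns and Hunt [15]. We do not assume the Exponential Time Hypothesis, whose refutation was reported in 2026; see [3].

## 3 Competitive Linear Threshold Model

Let $G=(V,E)$ be a DAG. Each edge has a negative and a positive weight, both nonnegative numbers, and the weights of each sign entering a node sum to at most 1. We encode the negative sign by $c=0$ and the positive sign by $c=1$, so $w^0=w^-$ and $w^1=w^+$.

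Every node draws two independent uniform thresholds from $(0,1]$, one per sign. At step 0, the disjoint seed sets $N_0$ and $S$ are negative and positive, respectively. At each later step, an inactive node takes sign $c$ if the $w^c$-weight of its in-neighbors that already have sign $c$ reaches its threshold for $c$. If both signs qualify, it becomes negative. Signs never change.

One number records both sign and time. Put $\tau(u)=2t+c$ if $u$ takes sign $c$ at step $t$, and $\tau(u)=\infty$ if $u$ stays inactive. Congruences are modulo 2, and $\infty$ has no parity.

Let each non-seed $u$ independently choose two *parents* $\pi_0(u)$ and $\pi_1(u)$. The parent $\pi_c(u)$ equals $u'$ with probability $w^c_{u'u}$, and equals $\bot$ with the remaining probability. We call a choice of all parents an *outcome*.

**Lemma 3.1.** *The vector $\tau$ has the same distribution as the vector defined by $\tau=0$ on $N_0$, $\tau=1$ on $S$, $\tau(\bot)=\infty$, and, for non-seeds,*
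$$\tau(u)=2+\min\{\tau(\pi_c(u)) : c\in\{0,1\},\ \tau(\pi_c(u))\equiv c\},\tag{3.1}$$
*where $\min\emptyset=\infty$.*

*Proof.* Take the nodes in topological order and condition on $\tau$ at the nodes before $u$. Let $t_c$ be the first step at which $u$'s threshold for $c$ is reached. Then $t_0,t_1$ are independent and $\tau(u)=\min(2t_0,2t_1+1)$. The probability that $t_c\le t$ is the $w^c$-weight of the in-neighbors having sign $c$ by step $t-1$. This is also the probability that $\pi_c(u)$ has sign $c$ by step $t-1$. □

We use (3.1) from now on. The *$c$-walk* from $u$ follows $\pi_c$ until it meets a seed or $\bot$. Induction on (3.1) gives the following fact.

**(W)** If $u$ has sign $c$, then its $c$-walk contains only nodes of sign $c$ and ends at a seed. If the walk has $t$ steps, then $\tau(u)=2t+c$.

## 4 Influence Computation Problem

We first define the problem, then describe the dynamic programs under study, and finally prove the upper bounds.

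### 4.1 Problem definition.

An instance consists of a DAG with rational weights, the two seed sets and a target $v$. The task is to compute $ap^-(v)$, the probability that $v$ becomes negative. The *depth* $\ell$ is the largest number of edges on a path.

An instance has *equal weights* if $w^+=w^-$. It is *uniform* if, in addition, every edge into a node $u$ has weight $1/\mathrm{indeg}(u)$. An estimate is *within a factor $A$* if it lies between $ap^-(v)/A$ and $A\cdot ap^-(v)$.

### 4.2 Inf-CLDAG and programs of higher order.

For non-seeds $u$ and $t\ge1$, Inf-CLDAG [9] evaluates
$$P^\pm(u,t)=\sum_{u'}w^\pm_{u'u}\,a^\pm(u',t-1),$$
$$a^+(u,t)=P^+(u,t)\Big(1-\sum_{i\le t}P^-(u,i)\Big),\qquad a^-(u,t)=P^-(u,t)\Big(1-\sum_{i<t}P^+(u,i)\Big).$$
A seed has $a$-value 1 for its own sign at time 0, and all other boundary values are 0. The output is $\sum_ta^-(v,t)$.

**Example 4.1.** Take seeds $s^-,s^+$ and equal weights. The edge $s^-\to u'$ has weight 1, the edge $u'\to u_0$ has weight $1-\epsilon$, and the edge $s^+\to u_0$ has weight $\epsilon$. Append a path $u_0\to\dots\to u_r=v$ with weights 1.

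Each path node copies its predecessor, so $ap^-(v)=(1-\epsilon)^2$. By induction, the recurrences give $a^+(u_i,i+1)=\epsilon$ and $a^-(u_i,i+2)=(1-\epsilon)^{i+2}$, with all other $a$-values at $u_i$ zero. For $\epsilon=0.01$ the error tends to $0.9801$ as $r$ grows. The cutoff $\theta=0.01$ used in [9] retains this whole tree.

This example could be handled by noticing when two parents coincide. To cover more elaborate repairs, we allow the following class of programs.

The *type* $\operatorname{tp}(\bar u)$ of a tuple of nodes records the equalities and weights among its entries, and which entries are negative seeds, positive seeds or the target. Write $\bar u[j\leftarrow u']$ for $\bar u$ with its $j$th entry replaced by $u'$.

**Definition 4.2.** A *program of order $d$* fills tables $T_0,T_1,\dots$ indexed by $V^d$, starting with $T_0=\operatorname{tp}$. The entry $T_{i+1}(\bar u)$ is an arbitrary function of $T_i(\bar u)$ and the multiset
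$$\big\{\!\!\big\{\big(\operatorname{tp}(\bar u,u'),\,T_i(\bar u[1\leftarrow u']),\dots,T_i(\bar u[d\leftarrow u'])\big):u'\in V\big\}\!\!\big\}.$$
The number of rounds is any function of $n$. The output is any function of the multiset of entries in the last table.

These programs have the power of $d$-dimensional Weisfeiler–Leman refinement [4]. Entries may be arbitrarily long, so they can hold a whole time series. In particular, Inf-CLDAG has order 1.

### 4.3 Upper bounds.

Put $\tau_j(u)=\tau(u)$ if $\tau(u)\le j$ and $\tau(u)\equiv j$, and $\tau_j(u)=\infty$ otherwise. By (W), the target is negative exactly when $\tau_{2\ell}(v)<\infty$.

**Lemma 4.3.** *Whether $v$ is negative can be decided by adaptively querying $O(\alpha^\ell)$ parents.*

*Proof.* No query is needed to find $\tau_j(u)$ if $j\le1$, or if $u$ is a seed or $\bot$. Otherwise let $c\equiv j$, query both parents of $u$, and recursively find
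$$i=\tau_{j-2}(\pi_c(u)),\qquad i'=\tau_{j-3}(\pi_{1-c}(u)).$$
By (3.1), $\tau_j(u)$ is $i+2$ if $i<i'$, and $\infty$ otherwise. The number of queries satisfies $Q_j\le2+Q_{j-2}+Q_{j-3}$. Induction gives $Q_j+2\le2\rho^{j+1}$ for $j\ge-1$. □

Verifying that $v$ is negative is cheaper. A *certificate* for a statement is a set of equations $\pi_c(u)=u'$ that implies it.

**Lemma 4.4.** *One can list, in time $n^{O(\beta^\ell)}$, certificates of size $O(\beta^\ell)$ for "$v$ is negative" such that every outcome with $v$ negative satisfies one of them.*

*Proof.* Fix an outcome. We construct two kinds of certificates recursively. Statements about seeds or $\bot$, or about $\tau_j$ with $j\le1$, need no equations.

To certify $\tau(u)=j$, with $c\equiv j$, record both parents of $u$. Then certify $\tau(\pi_c(u))=j-2$ and $\tau_{j-3}(\pi_{1-c}(u))=\infty$.

To certify $\tau_j(u)=\infty$, with $c\equiv j$, record up to $\lfloor j/2\rfloor$ steps of the $c$-walk $u=u_0,u_1,\dots$. If they reach no seed of sign $c$, we are done by (W).

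Otherwise some $u_t$ is such a seed, and $u$ does not have sign $c$. Let $i$ be the largest index for which $u_i$ does not have sign $c$. By (3.1), its other parent $u'=\pi_{1-c}(u_i)$ has sign $1-c$, and
$$\tau(u')<2(t-i-1)+c\le j-2.$$
Record this parent and certify the value $\tau(u')\le j-3$. Every outcome satisfying these equations has $\tau(u_i)<2(t-i)+c$. By (W), $u$ cannot have sign $c$ in such an outcome.

Let $C_j$ be the largest number of equations, counted with repetitions, used to certify a value $\tau(u)\le j$. The two rules give
$$C_j\le C_{j-2}+C_{j-6}+j+2,$$
so $C_{2\ell}=O(\beta^\ell)$. To list the certificates, try all choices of parents, indices and times allowed by the rules, discarding inconsistent sets of equations. There are $O(\beta^\ell)$ choices, each with $O(n)$ options. □

**Theorem 4.5.** *On instances of depth at most $\ell$:*

1. *$ap^-(v)$ can be computed exactly in time $L^{O(\alpha^\ell)}$, and by a program of order $O(\alpha^\ell)$.*
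2. *A program of order $O(\beta^\ell)$ estimates it within a factor $n^{O(\beta^\ell)}$.*
3. *For $0<\epsilon<1$, a randomized algorithm estimates it within a factor $1+\epsilon$, with probability at least $2/3$, in time $L^{O(\beta^\ell)}/\epsilon^2$.*

*Proof.* For part 1, sum the probabilities of the accepting leaves in the decision tree of Lemma 4.3. There are $n^{O(\alpha^\ell)}$ leaves, and each mentions at most $d=Q_{2\ell}+1$ nodes.

The total contribution of leaves mentioning exactly a set $U$ depends only on the type of a tuple listing $U$ and on the total in-weights of its members. One round supplies these totals. A program of order $d$ divides this contribution equally among the tuples listing $U$ and outputs the sum.

For part 2, sum the probabilities of the certificates of Lemma 4.4 in the same way. The sum is at least $ap^-(v)$, and each of its $n^{O(\beta^\ell)}$ terms is at most $ap^-(v)$.

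For part 3, apply the estimator of [11]. Choose a certificate in proportion to its probability, and sample an outcome conditioned on it. Return the sum from part 2 divided by the number of listed certificates that the outcome satisfies. This value has mean $ap^-(v)$ and is at most $n^{O(\beta^\ell)}ap^-(v)$. Averaging and Chebyshev's inequality finish the proof. □

**Theorem 4.6.** *With equal weights, the time in part 3 can be reduced to $L^{O(\ell^2)}/\epsilon^2$.*

The proof exchanges the two parents of suitable nodes. It is given in Appendix A.

## 5 Lower Bounds for Influence Computation

A *projection system* $\Gamma$ has $q$ variables, divided into left and right variables. Each variable $x$ has a finite nonempty domain $D_x$. There are $k$ constraints, each consisting of a left variable $x$, a right variable $y$ and a map $f:D_x\to D_y$. A solution assigns values so that, in every constraint, $f$ sends the value of $x$ to that of $y$. We assume that every variable occurs in a constraint, and write $\#\Gamma$ for the number of solutions.

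We encode $\Gamma$ in two networks, each with single seeds $s^-$ and $s^+$, and then derive the lower bounds.

### 5.1 A network for exact computation.

Let $\mu$ and $p$ be reciprocals of integers at least 2. All weights in this subsection are equal for the two signs. Where edges have weight $\mu$ or $p$, we pad the in-degree with edges from non-seed sources, which never activate. The instance is therefore uniform.

The first three layers are as follows.

- For every variable $x$ and value $a\in D_x$, a *coin* $z_{x,a}$ has an edge of weight $p$ from $s^-$ if $x$ is a left variable, and from $s^+$ otherwise.
- For every constraint $\kappa=(x,y,f)$ and every $a\in D_x$, there are two *tests*. Each has edges of weight $\mu$ from $z_{x,a}$ and $z_{y,f(a)}$.
- The *selector* $g_\kappa$ has the $M_\kappa=2|D_x|$ tests of $\kappa$ as its in-neighbors.

The coins activate independently with probability $p$. An active left coin has $\tau=2$, and an active right coin has $\tau=3$. Let $Z$ be the vector of their activation indicators. For a test $h$, write $A_h$ and $B_h$ for the indicators of its left and right coins.

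Given $Z$, the tests are independent. The finite values of $\tau(h)$ are 4, with probability $\mu A_h$, and 5, with probability $\mu B_h(1-\mu A_h)$. Hence the finite values of $\tau(g_\kappa)$ are 6 and 7. The probability of 6 is linear in $\mu$, and
$$\Pr[\tau(g_\kappa)=7\mid Z]=\frac1{M_\kappa^2}\sum_h\mu B_h(1-\mu A_h)\Big(1+\sum_{h'\ne h}(1-\mu A_{h'})\Big).$$
Here $h$ is the selector's positive parent, and the last factor sums over its negative parent. The coefficient of $\mu^3$ is
$$\Phi_\kappa=\frac1{M_\kappa^2}\sum_{h\ne h'}A_hA_{h'}B_h.\tag{5.1}$$

We next multiply these coefficients using as little depth as possible. Say that $u$ has *profile* $(j,K,\Phi)$, where $K\ge1$, if the following hold:

- For every finite $i$, $\Pr[\tau(u)=i\mid Z]$ is a polynomial in $\mu$ of degree at most $K$.
- Its coefficient of $\mu^K$ is zero for $i<j$ and equals $\Phi(Z)$ for $i=j$.

Thus $g_\kappa$ has profile $(7,3,\Phi_\kappa)$. For $j\in\{5,6,7\}$, a *filler* is the end of a new path of $\lfloor j/2\rfloor$ edges from the seed of sign $j\bmod2$. Its first edge has weight $\mu$ and the others have weight 1. It has profile $(j,1,1)$.

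**Lemma 5.1.** *Let $u_1,u_2$ have profiles $(j-2,K_1,\Phi_1)$ and $(j-3,K_2,\Phi_2)$, with $\tau(u_1),\tau(u_2)$ independent given $Z$. A node $u$ with edges of weight $1/2$ from $u_1$ and $u_2$ has profile $(j,K_1+K_2,-\Phi_1\Phi_2/4)$.*

*Proof.* Condition on $Z$, fix $i$, and let $c\equiv i$. The pair $(\pi_c(u),\pi_{1-c}(u))$ has four equally likely values. The two with equal entries contribute terms of degree below $K_1+K_2$ to $\Pr[\tau(u)=i]$. The pair $(u_1,u_2)$ contributes
$$\frac14\Pr[\tau(u_1)=i-2]\Big(1-\sum_{i'\in\{i-3,i-5,\dots\}}\Pr[\tau(u_2)=i']\Big).$$
Its coefficient of $\mu^{K_1+K_2}$ is zero for $i<j$, and $-\Phi_1\Phi_2/4$ for $i=j$.

The pair $(u_2,u_1)$ contributes the same expression with the nodes exchanged. For $i\le j$, it involves $\tau(u_1)$ only at values at most $j-3$, so its coefficient of $\mu^{K_1+K_2}$ is zero. □

**Lemma 5.2.** *If $\alpha^\ell\ge23k$, the layers above extend to a uniform instance of depth $\ell$ in which $ap^-(v)$ is a polynomial in $\mu$ and $p$. Its degree is at most $K=O(\alpha^\ell)$ in $\mu$, and at most the number of coins in $p$. Its coefficient of $\mu^Kp^q$ is a known nonzero multiple of $\#\Gamma$. Both $K$ and the multiplier depend only on $\ell$, $k$ and the numbers $M_\kappa$.*

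*Proof.* For $j\in\{5,6,7\}$, let $\mathcal T_j$ be a single leaf marked $j$. For $j\ge8$, let $\mathcal T_j$ join disjoint copies of $\mathcal T_{j-2}$ and $\mathcal T_{j-3}$ at a new root, as in Lemma 5.1. This tree has $O(\rho^j)$ nodes.

The number $\lambda_j$ of leaves marked 7 satisfies $\lambda_j=\lambda_{j-2}+\lambda_{j-3}$, with $\lambda_9=\lambda_{10}=\lambda_{11}=1$. Hence $\lambda_j\ge\rho^{j-11}$ for $j\ge9$. Since $\rho^{11}<23$, we have $\lambda_{2\ell}\ge k$.

Place the selectors at $k$ leaves of $\mathcal T_{2\ell}$ marked 7, and place separate fillers at all other leaves. Let $v$ be the root. By induction, the longest path into the root of $\mathcal T_j$ has $\lfloor j/2\rfloor$ edges, so the instance has depth $\ell$.

Disjoint subtrees are independent given $Z$. If there are $J$ joins, Lemma 5.1 gives $v$ the profile
$$\Big(2\ell,\ K,\ (-1/4)^J\prod_\kappa\Phi_\kappa\Big).$$
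Since $ap^-(v)=\sum_{t\le\ell}\Pr[\tau(v)=2t]$, its coefficient of $\mu^K$ is $(-1/4)^J\,\mathbb E\prod_\kappa\Phi_\kappa$.

Expand this product using (5.1). A term involving $\nu$ distinct coins has expectation $p^\nu$, apart from the factors $M_\kappa^{-2}$. Each term contains a coin of every variable, so $\nu\ge q$. Equality holds exactly when it contains one coin per variable, and those values then form a solution. Each solution arises from two ordered pairs $(h,h')$ per constraint. The required coefficient is therefore
$$(-1/4)^J\,2^k\Big(\prod_\kappa M_\kappa^{-2}\Big)\,\#\Gamma.\qquad\square$$

### 5.2 A network for multiplicative approximation.

We now allow different weights for the two signs. Weights not mentioned are zero. Call $u$ a *$j$-wire* if $\tau(u)=j$ whenever $u$ has sign $j\bmod2$. The wire is *true* when $\tau(u)=j$. The seeds are an always-true 0-wire and an always-true 1-wire. Equation (3.1) gives four operations.

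- **Delay.** An edge of weight 1 and sign $j\bmod2$ from a $j$-wire gives a $(j+2)$-wire with the same truth value. Thus always-true wires of every index are available.
- **Inhibition.** Let $u_1$ be a $j$-wire, and let $u_2$ be a wire of smaller index and opposite parity. Give a new node an edge of weight 1 from each, with sign equal to the parity of that wire's index. The result is a $(j+2)$-wire for $u_1\wedge\neg u_2$.
- **Conjunction.** Let $u_1$ be a $(2t-2)$-wire and $u_2$ a $(2t-6)$-wire. Inhibit an always-true $(2t-5)$-wire by $u_2$, and inhibit $u_1$ by the result. This gives a $2t$-wire for $u_1\wedge u_2$.
- **Selection.** Divide negative in-weight 1 equally among several $2t$-wires. This gives a $(2t+2)$-wire that copies a uniformly random one of them.

Each operation preserves the property that paths into a $j$-wire have at most $\lfloor j/2\rfloor$ edges.

**Lemma 5.3.** *Suppose that $\beta^\ell\ge15k$ and all domains have size at most $\Delta$. For every rational $p\in(0,1)$ there is an instance of depth at most $\ell$ with*
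$$ap^-(v)\ge p^q\Delta^{-k}\ \text{ if }\#\Gamma>0,\qquad ap^-(v)\le p^{q+1}\ \text{ if }\#\Gamma=0.$$
*Its graph does not depend on $p$ and can be built in time polynomial in $\beta^\ell$ and $\Delta$.*

*Proof.* Give every coin $z_{x,a}$ a negative edge of weight $p$ from $s^-$, making it a 2-wire. For each constraint $(x,y,f)$ and each $a\in D_x$, build an 8-wire testing $z_{x,a}\wedge z_{y,f(a)}$, with its own auxiliary nodes. For each constraint, a 10-wire selects one of its tests.

A $2t$-wire can conjoin $R_t$ such selectors, where $R_5=R_6=R_7=1$ and $R_t=R_{t-1}+R_{t-3}$. Thus $R_\ell\ge\beta^{\ell-7}\ge k$, since $\beta^7<15$. Let $v$ be the conjunction of all selectors, with always-true wires in unused positions.

Then $ap^-(v)=\mathbb E[p^\nu]$, where $\nu$ is the number of distinct coins read by the selected tests. As before, $\nu\ge q$, with equality exactly when the selections form a solution. Any given selection has probability at least $\Delta^{-k}$. □

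### 5.3 Lower bounds for dynamic programs.

We use the following fact [12, Theorem 2.3, due to Alon]. There is $\eta>0$ such that, for every even $s\ge6$, some simple cubic graph $H$ on $s$ vertices has at least $\eta|U|$ edges leaving every vertex set $U$ with $|U|\le s/2$.

Deleting fewer than $\eta s/2$ edges from $H$ leaves a component with more than $s/2$ vertices. Otherwise, summing the boundaries of all components would count at least $\eta s$ ends of deleted edges. We call this component the *giant*.

For $\chi\in\mathbb F_2^{V(H)}$, define a projection system $\Gamma_\chi$. Each edge $e$ of $H$ is a right variable with domain $\mathbb F_2$. Each vertex $x$ is a left variable whose values are the assignments $a$ to its three edges with sum $\chi(x)$. Each incident pair $(x,e)$ gives the constraint $a\mapsto a_e$, so $k=3s$.

Let $\chi_0=0$, and let $\chi_1$ be the indicator of one vertex. The first system has the all-zero solution. The second has none, as summing the vertex equations shows.

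A vector $F\in\mathbb F_2^{E(H)}$ *shifts* a value of any variable by adding its relevant coordinates. Call a construction $\chi\mapsto G_\chi$ *local* if the following hold:

- Each node is either *global*, with a name independent of $\chi$, or is named by a variable, a label and a value. The labels available to a variable are independent of $\chi$, and each occurs with every value in its domain.
- The seeds and target are global.
- The weights between two nodes depend only on their names. They are unchanged when both names are shifted by the same $F$, where shifts fix global nodes.

Both constructions above are local. A coin is named by its variable and value. A test and its auxiliary nodes are named by the left variable and its value. All other nodes are global.

**Lemma 5.4.** *For a local construction, if $d+1<\eta s/6$, then every program of order $d$ gives the same output on $G_{\chi_0}$ and $G_{\chi_1}$.*

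*Proof.* A node *touches* the edge $e$ if its variable is $e$ or an endpoint of $e$. Global nodes touch nothing. For a tuple $\bar u$ of length at most $d+1$, let $B(\bar u)$ be the set of touched edges. It has at most $3(d+1)$ elements, so $H-B(\bar u)$ has a giant. Write $\partial F(x)=\sum_{e\ni x}F_e$.

We *link* a tuple $\bar u$ of $G_{\chi_0}$ to its shift $\bar u+F$ whenever $\partial F=\chi_1+\mathbf 1_o$ for some vertex $o$ in this giant. No entry has variable $o$, because $o$ would then be isolated. At every other variable, the shift maps the domain for $\chi_0$ bijectively onto the domain for $\chi_1$. Thus $\bar u+F$ lies in $G_{\chi_1}$ and has the same type as $\bar u$. Deleting or reordering corresponding entries preserves linkage, and the empty tuples are linked.

Consider linked tuples of length at most $d$, with witnesses $F,o$. For each variable $y$, delete from $H-B(\bar u)$ the edges touched by nodes of $y$, and choose $o_y$ in the remaining giant. This giant lies inside the previous one, so $H-B(\bar u)$ contains a path $P_y$ from $o$ to $o_y$.

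Shift the nodes of variable $y$ by $F+P_y$, and fix the global nodes. This defines a bijection $\varphi$ between the two node sets. The path $P_y$ does not affect the shift of $\bar u$, and $\partial(F+P_y)=\chi_1+\mathbf 1_{o_y}$. Hence $(\bar u,u')$ is linked to $(\bar u+F,\varphi(u'))$ for every node $u'$.

By induction on the round, linked $d$-tuples have equal table entries, since $\varphi$ matches the multisets in Definition 4.2. Extending $d$ times from the empty tuples gives a bijection that pairs all $d$-tuples with linked ones. The outputs are therefore equal. □

**Theorem 5.5.** *There is a constant $c_0>0$ such that, for all sufficiently large $\ell$:*

1. *No program of order at most $c_0\alpha^\ell$ is exact on all uniform instances of depth at most $\ell$.*
2. *No program of order at most $c_0\beta^\ell$ estimates $ap^-(v)$ within a factor depending only on $n$ on all instances of depth at most $\ell$.*

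*Proof.* For part 1, take the largest even $s$ with $69s\le\alpha^\ell$. By Lemma 5.2, the polynomials for $\Gamma_{\chi_0}$ and $\Gamma_{\chi_1}$ differ. They therefore differ at some pair $(\mu,p)$ of reciprocals of integers at least 2. By Lemma 5.4, the program gives the same answer on these two instances.

For part 2, take the largest even $s$ with $45s\le\beta^\ell$. The two probabilities in Lemma 5.3 have ratio at least $4^{-k}/p$. This is unbounded as $p\to0$, while $n$ stays fixed. Apply Lemma 5.4 again. □

By Theorem 4.5, both orders are optimal up to constant factors. The errors forced by this proof may be small in absolute terms. With a polynomial increase in size, they can be made large.

**Theorem 5.6.** *For every $d$ and $0<\epsilon<1/2$, there are two DAG instances of size polynomial in $d$ and $1/\epsilon$ on which all programs of order $d$ agree, although $ap^-(v)\ge1-\epsilon$ in one and $ap^-(v)\le\epsilon$ in the other. These instances have different weights for the two signs.*

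The proof is given in Appendix B.

### 5.4 Lower bounds for arbitrary algorithms.

We use SH [15] in the following form: for no $\delta>0$ can satisfiability of 3-CNF formulas with $m$ clauses be decided in time $2^{O(m^{1-\delta})}$. *Randomized SH* excludes bounded-error algorithms as well.

**Theorem 5.7.**

1. *Computing $ap^-(v)$ is #P-hard on uniform instances of depth $O(\log n)$. Under SH, no algorithm does so on all uniform instances in time $L^{O(\gamma^\ell)}$ for a constant $1<\gamma<\alpha$.*
2. *Estimating $ap^-(v)$ within a factor $2^n$ is NP-hard on instances of depth $O(\log n)$. Under randomized SH, no bounded-error algorithm does so on all instances in time $L^{O(\gamma^\ell)}$ for a constant $1<\gamma<\beta$.*

*Proof.* Given a formula with $m$ clauses, make each clause a left variable whose values are its satisfying assignments. Make each Boolean variable that occurs a right variable, and use the coordinate projections as constraints. Then $k\le3m$, $\Delta\le7$, and $\#\Gamma$ counts the satisfying assignments of the formula.

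For part 1, apply Lemma 5.2 with $\ell=\lceil\log_\alpha(69m)\rceil$. The polynomial has degree $O(m)$ in each variable. We interpolate it from $O(m^2)$ instances with $1/\mu,1/p=O(m)$, each of polynomial size, and read off $\#\Gamma$.

For part 2, apply Lemma 5.3 with $\ell=\lceil\log_\beta(45m)\rceil$ and $p=7^{-k}2^{-2n-1}$. The input length is polynomial in $m$. A factor-$2^n$ estimate exceeds $2^np^{q+1}$ exactly when the formula is satisfiable.

In either case, a smaller base gives $\gamma^\ell=O(m^{1-\delta})$ for some $\delta>0$. The resulting time $2^{O(m^{1-\delta}\log m)}$ contradicts the hypothesis. □

Part 1 also applies to exact evaluation of the influence blocking objective of [9]. That objective is the sum, over all nodes, of the decrease in negative activation probability caused by $S$. Deleting the sink $v$ removes only its own term, and its probability for $S=\emptyset$ is computable by the linear recurrence of [7].

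One might hope that the local DAGs of CLDAG are easier than general ones. Their construction, Find-LDAG [7, 9], starts from $v$ and repeatedly adds the outside node of greatest influence on $v$, together with its edges into the current DAG. Here influence is the sum, over paths to $v$ through the current DAG, of the product of their weights. It is at most 1. The construction stops when every outside influence is below the cutoff $\theta$.

**Theorem 5.8.** *For every fixed $\theta\in(0,1)$, computing $ap^-(v)$ is #P-hard on equal-weight instances, of unrestricted depth, that Find-LDAG returns unchanged.*

*Proof.* Take an instance from Theorem 5.7(1), with weights $w$ and topological order $u_1,\dots,u_n=v$. Let $w'$ put weight 1 on every edge $(u_i,u_{i+1})$, and use the weights $(1-\lambda)w'+\lambda w$. By Lemma 3.1, $ap^-(v)$ is a polynomial in $\lambda$ of degree at most $2n$.

Let $0<\lambda\le(1-\theta)/(3n)$, and suppose that the current DAG is induced by $u_{i+1},\dots,u_n$. The influence of $u_i$ is at least $(1-\lambda)^n\ge\max(\theta,2/3)$. Every earlier node has influence at most $n\lambda\le1/3$. Thus $u_i$ is added next with all its out-edges, and by induction the whole graph is returned.

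Interpolating from $2n+1$ such rational values of $\lambda$ recovers the original probability at $\lambda=1$. □

## 6 Conclusion and Discussions

Acyclicity makes one LT cascade easy to evaluate, but it does not do the same for two competing cascades. The required order of a dynamic program is $\Theta(\alpha^\ell)$ for exact computation, and $\Theta(\beta^\ell)$ for a factor depending only on $n$. The first constant measures how many parent choices must be read to decide whether a node is negative. The second measures how many must be shown to prove that it is.

These are worst-case results, and they do not dispute the performance of CLDAG on the datasets in [9]. Theorem 5.5 applies at every sufficiently large fixed depth. The conditional time bounds concern algorithms that handle all depths, and their proofs use logarithmic depth.

Two questions remain. Does the equal-weight case admit a multiplicative approximation in time $f(\ell)L^{O(1)}$? And how does the order required for a fixed additive error grow with the depth?

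## Appendix

### A Proof of Theorem 4.6

Let $\mathcal E$ be the event that $v$ is negative. Let $\mathcal E'$ be the event that both of the following hold:

- The 0-walk from $v$ is $v=v_t,\dots,v_0$, with $v_0\in N_0$.
- For no $i\ge1$ does the 1-walk from $v_i$ reach $S$ within $i-1$ steps without meeting another $v_j$.

At most $\ell(\ell+1)/2\le\ell^2$ queries decide $\mathcal E'$. In time $L^{O(\ell^2)}$ we can therefore compute $\Pr[\mathcal E']$ and sample outcomes conditioned on it.

We first show that $\mathcal E'\subseteq\mathcal E$. Suppose that $\tau(v_j)=2j$ for $j<i$. If $\tau(v_i)\ne2i$, then $v_i$ is positive by step $i-1$. By (W), its 1-walk reaches $S$ within $i-1$ steps through positive nodes. It avoids the earlier $v_j$ because they are negative, and the later ones by acyclicity. This contradicts $\mathcal E'$.

For an outcome $\omega$ and a set $U$ of non-seeds, let $\omega^U$ exchange the two parents of each node in $U$. With equal weights, this involution preserves probability. Given $\omega\in\mathcal E$, let $U_0$ consist of the negative non-seeds outside the 0-walk from $v$. We claim that $\omega^{U_0}\in\mathcal E'$.

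The 0-walk from $v$ is unchanged. Suppose that a forbidden 1-walk starts at $v_i$ in $\omega^{U_0}$. If it later visits a node that is negative in $\omega$, it follows that node's original 0-walk until it meets some $v_j$ or $N_0$. It is then not forbidden. So none of its later nodes is negative in $\omega$, and it is also a 1-walk of $\omega$. Applying (3.1) along it from $S$ gives $\tau(v_i)\le2i-1$ in $\omega$, a contradiction.

Let $h(\omega)=\Pr_U[\omega^U\in\mathcal E']$ for a uniformly random $U$. If $U$ agrees with $U_0$ on the nodes queried in $\omega^{U_0}$, the decision tree accepts. Hence $h\ge2^{-\ell^2}$ on $\mathcal E$. We can compute $h(\omega)$ in time $2^{\ell^2}L^{O(1)}$ by branching on whether each queried node lies in $U$.

If $\Pr[\mathcal E']=0$, the claim gives $\Pr[\mathcal E]=0$. Otherwise, sample an outcome conditioned on $\mathcal E'$ and apply a uniformly random exchange. The result equals $\omega$ with probability $\Pr[\omega]h(\omega)/\Pr[\mathcal E']$. Thus $\mathbf 1_{\mathcal E}(\omega)/h(\omega)$ has mean $\Pr[\mathcal E]/\Pr[\mathcal E']\ge1$ and is at most $2^{\ell^2}$. Average $O(2^{\ell^2}/\epsilon^2)$ samples and multiply by $\Pr[\mathcal E']$. □

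### B Proof of Theorem 5.6

Choose $H$ with $s=O(d)$ and $d+1<\eta s/6$. By Lemma 5.4, it suffices to give a local construction that detects the parity of $\sum_x\chi(x)$.

**Gates.** The wires of Section 5.2 simulate monotone circuits with polynomial overhead. Conjunction is available after suitable delays. For the disjunction of two even-index wires, inhibit a later always-true odd-index wire by each in turn. Then use the result to inhibit a later always-true even-index wire.

We also need a global AND or OR of the two or four wires whose names differ only in their value. To preserve locality, take the AND or OR of $J$ global selectors over these wires. This *sampled gate* is correct unless some wire is never selected, which has probability at most $4(3/4)^J$. We first analyze the circuit with all sampled gates correct.

**Complements.** For each edge $e$, value $b\in\mathbb F_2$ and index $i\le R$, take a 2-wire $z_{e,b,i}$ that is independently true with probability $1/2$. Let $M=2R|E(H)|$ be the number of these coins, and let $W$ be the number that are true.

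Form the global AND and OR of every pair $z_{e,0,i},z_{e,1,i}$. These two bits have the same sum as the pair. A sorting network therefore gives global wires for $W\ge M/2$ and $W>M/2$.

For each coin $z$, a separate sorting network computes $\bar z=[W-z\ge M/2]$ from the partner of $z$ and the global wires of the other pairs. Its nodes carry the variable and value of $z$. When $W=M/2$, we have $\bar z=\neg z$. On this event, De Morgan's laws let us simulate any circuit by computing every wire together with its complement.

**Parity.** View $z_{e,b,1},\dots,z_{e,b,R}$ as a binary number $X_{e,b}$. For every vertex $x$ and $a\in D_x$, use a separate copy of one fixed circuit, named by $(x,a)$, to compute
$$Y_{x,a}=\bigwedge_{e\ni x}\big[X_{e,a_e}>X_{e,1-a_e}\big]$$
and its complement. Sampled gates give global wires for $Y_x=\bigvee_aY_{x,a}$ and its complement. A global circuit computes the wire $C$, which states that an even number of the $Y_x$ are false. Put
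$$O=[W>M/2]\ \vee\ \big([W\ge M/2]\wedge C\big).$$
All connections are preserved by shifts, so the construction is local.

Suppose that $W=M/2$ and no pair $X_{e,0},X_{e,1}$ is tied. Assign each edge the value with the larger number. Then $Y_x$ is false exactly when the equation at $x$ is violated. Summing all vertex equations shows that $C$ is true for $\chi_0$ and false for $\chi_1$.

We have $\Pr[W=M/2]\ge1/(M+1)$. Choose $R=O(\log s)$ so that the probability of a tie, at most $|E(H)|2^{-R}$, is at most $1/(4M+4)$. Then $\Pr[O]-\Pr[W>M/2]$ is at least $3/(4M+4)$ for $\chi_0$, and at most $1/(4M+4)$ for $\chi_1$.

**Amplification.** Take $O(M^2\log(1/\epsilon))$ independent copies. Let $v$ be a global even-index wire stating that the fraction of true outputs exceeds $\Pr[W>M/2]+1/(2M+2)$. By Hoeffding's inequality, $v$ is true for $\chi_0$ and false for $\chi_1$, except with probability at most $\epsilon/2$.

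Finally, choose $J=O(\log(s/\epsilon))$ so that all sampled gates are correct with probability at least $1-\epsilon/2$. An even-index wire is true exactly when it is negative, which proves the theorem. □
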